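\documentclass[12pt, parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\setkomafont{sectioning}{\normalfont\bfseries}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An Accessibility Criterion for the Mean Field Limit of Markov Equilibria in Games with Finite State and Action Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

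\begin{document}
\maketitle

\begin{abstract}
Mean field games are meant to describe the equilibria of games with many players. For finite state and action spaces this can fail: players who use Markov strategies, and thus react to the current empirical distribution, may detect and punish a single deviation. We determine when this is possible in discounted games in continuous time. Suppose that the set of positive transition rates does not vary with the population distribution. Then the limits of symmetric Markov equilibria are weak (possibly random) mean field equilibria, for all continuous rewards and all initial distributions, if and only if all deterministic stationary strategies induce the same accessibility relation on the states. Sufficiency holds for approximate equilibria and needs neither uniqueness, nor monotonicity, nor regularity of the strategies. Necessity is shown with exact Markov perfect equilibria. In particular, irreducibility under every deterministic strategy suffices, even if a deviation causes a transition that never occurs in equilibrium. Under such irreducibility we also treat stationary strategies that differ between players, and we show for two states that the invariant laws of symmetric Markov perfect equilibria concentrate on the stationary mean field equilibria.
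\end{abstract}

\section{Introduction}

The theory of mean field games, which goes back to \citet{LL} and \citet{HMC}, replaces a dynamic game with $N$ players by a game with a continuum of players. It rests on the idea that in a large population nobody can influence the aggregate. The limit game is a sound model only to the extent that this is true in the equilibria of the $N$-player games.

Many applications, for example to botnet defence \citep{KB} and to corruption \citep{KM}, have finitely many states and actions. For such models \citet{DGG} prove that dynamic mean field equilibria exist. \citet{Neu} proves that stationary equilibria exist, and shows how to compute all of them if the generator of every deterministic stationary strategy is irreducible.

However, \citet{DGG} also show that these models can miss the behaviour of large finite populations. They consider Markov strategies, which depend on time, the player's own state and the current empirical distribution. In a prisoner's dilemma they construct symmetric Markov equilibria in which cooperation is upheld by the threat of retaliation, although defection is the only mean field equilibrium. The usual remedy is enough noise to hide every deviation statistically. This does not fit finite action spaces well, because an action typically switches a transition on or off. In the corruption model, for instance, a corrupt player moves directly to the honest state only if he decides to. If nobody is supposed to do so, then one such jump of the empirical distribution proves a deviation, however large $N$ is.

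In this paper we show that for Markov strategies the visibility of a transition is not what matters. The decisive condition is the following \emph{accessibility criterion}: whether one state can be reached from another, in any number of steps, does not depend on the deterministic stationary strategy. Under this criterion every limit of symmetric approximate Markov equilibria is a weak mean field equilibrium, that is, an equilibrium whose flow of distributions may be random (Theorem \ref{thm:sym}). Conversely, suppose that the criterion fails and that the set of positive rates does not depend on the population distribution. Then there are continuous rewards and exact Markov perfect equilibria none of whose limits is a weak mean field equilibrium (Theorem \ref{thm:nec}). Among such models in which suitable actions lead from any state to any other, the dividing line is therefore exactly the irreducibility assumption that \citet{Neu} introduced for computational reasons.

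The reason is that a Markov strategy sees where the empirical distribution is, but not how it got there. Under the criterion the other players reproduce the displacement caused by a deviation through a detour of a few jumps. Whatever strategy they use, this happens within time $1/N$ with a probability that does not vanish as $N\to\infty$. A martingale argument then shows that no value function can react noticeably to this displacement. The whole argument takes place along the equilibrium path. This is important, since the law of the game after a deviation need not be absolutely continuous with respect to the equilibrium law.

If the players use different strategies, then it also matters who makes the detour. For stationary strategies and irreducible generators we control this effect by a hierarchy of inequalities, and obtain the same convergence result without symmetry (Theorem \ref{thm:asym}).

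These results provide an $N$-player foundation for stationary equilibria. Under the criterion their distributions are exactly the constant limits of symmetric approximate Markov equilibria (Theorem \ref{thm:const}). If moreover there are two states, then in every symmetric Markov perfect equilibrium a large population spends almost all of its time near them (Theorem \ref{thm:two}).

We do not claim that every weak mean field equilibrium is a limit, and we do not treat profiles that are both asymmetric and time-dependent. The restriction to strategies without memory cannot be dropped (Remark \ref{rem:memory}).

\subsection{Related Literature}

For finite state spaces, convergence of feedback equilibria was proved by \citet{GMS} for short horizons. \citet{BC} and \citet{CP} proved it by means of a regular solution of the master equation, following \citet{CDLL}. These results need a unique optimizer of the Hamiltonian, which is not available for non-trivial finite action spaces \citep[Section 2]{Neu}. Particular two-state models with several equilibria are analysed by \citet{CDFP} and \citet{HL}. \citet{IZ} prove convergence of the sets of equilibrium values in discrete time, for Lipschitz strategies and transition probabilities that are bounded away from zero.

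The closest positive result is due to \citet{Lac}. For diffusions with non-degenerate noise he shows that all limits of approximate closed-loop equilibria are weak mean field equilibria; see \citet{LLF} and \citet{Dje} for extensions. We take the equilibrium concept and the compactness framework from this work. His theorem allows asymmetric strategies with memory, and its proof describes a deviation by a change of measure. In our setting such a change of measure need not exist, and the statement with memory is false. The closest negative result is the example of \citet[Section 3.4]{DGG}, whose trigger strategy is the starting point of Section \ref{sec:nec}. The same paper proves convergence for strategies that ignore the empirical distribution.

In repeated games it has long been known that exact observation of an aggregate permits punishments and that noise prevents them \citep{Gre,Sab,FLP}. Replacing a transition by a path is the idea behind the comparison of reversible Markov chains in \citet{DSC}. Our chains are not reversible, and the available transitions may change after every jump. We also use a forward-backward martingale decomposition as in \citet{LZ}, and we iterate a hierarchy in the manner familiar from kinetic theory \citep{Lan}.

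\subsection{Organization of the Paper}

Section \ref{sec:model} describes the mean field game and the $N$-player game. Section \ref{sec:control} bounds the error that arises if a player's influence on the population is ignored. Section \ref{sec:conv} introduces the criterion and proves the convergence theorems, and Section \ref{sec:nec} proves necessity. Section \ref{sec:stat} is concerned with stationary equilibria and Section \ref{sec:ex} with two examples.

\section{The Model}
\label{sec:model}

The states are $\cS=\{1,\dots,S\}$ with $S>1$, and $\cA$ is a finite set of actions. We write $\cP(\cS)$ and $\cP(\cA)$ for the probability simplices, regard distributions as row vectors and denote the unit vectors by $e_i$. Given the population distribution $m$, a player in state $i$ who uses action $a$ jumps to $j\ne i$ at rate $Q_{ija}(m)\ge0$ and earns reward at rate $r_{ia}(m)$. We put $Q_{iia}=-\sum_{j\ne i}Q_{ija}$. Rewards are discounted at rate $\beta>0$. The standing assumption is that of \citet{DGG} and \citet{Neu}.

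\begin{assumption}
The functions $Q_{ija}$ are Lipschitz continuous and the functions $r_{ia}$ are continuous on $\cP(\cS)$.
\end{assumption}

Let $\Lambda>0$ be a bound for all $|Q_{iia}|$, let $\bar r$ be a bound for all $|r_{ia}|$, and let $q_{ij}(m)=\max_aQ_{ija}(m)$ for $i\neq j$. For a decision rule $\sigma\in\cP(\cA)^\cS$ we write $Q^\sigma_{ij}=\sum_a\sigma_{ia}Q_{ija}$ and $r^\sigma_i=\sum_a\sigma_{ia}r_{ia}$. The set of deterministic stationary strategies $d:\cS\to\cA$ is denoted by $D^s$.

Let $m$ be an adapted c\`adl\`ag process in $\cP(\cS)$ on a filtered probability space. An \emph{outside player} faces $m$ without influencing it. His strategies are the progressively measurable processes $\sigma$ of decision rules, and his distribution $x^\sigma$ and payoff are given by
\begin{gather*}
\dot x^\sigma(t)=x^\sigma(t)Q^{\sigma(t)}(m(t)),\qquad x^\sigma(0)=m(0),\\
V(\sigma,m)=\E\int_0^\infty e^{-\beta t}\,x^\sigma(t)\cdot r^{\sigma(t)}(m(t))\dd t .
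\end{gather*}

\begin{definition}
A \emph{weak mean field equilibrium} consists of a filtered probability space, an adapted continuous process $m$ in $\cP(\cS)$ and a strategy $\pi$ such that
\begin{itemize}
\item almost surely $x^\pi=m$, that is,
\begin{equation}\label{eq:forward}
\dot m(t)=m(t)Q^{\pi(t)}(m(t)),
\end{equation}
\item $V(\pi,m)\ge V(\sigma,m)$ for all strategies $\sigma$.
\end{itemize}
We use the same name for any process with the law of $m$.
\end{definition}

This is the finite state version of the notion of \citet{Lac}. If $m$ is deterministic, then $(m,\E\pi)$ is a mean field equilibrium in the usual sense. As in \citet{Neu}, a \emph{stationary mean field equilibrium} is a point $m\in\cP(\cS)$ together with a decision rule $\pi$ such that $mQ^\pi(m)=0$ and $\pi$ is optimal from every initial state when the population stays at $m$. We write $\mathcal E$ for the set of all these points $m$.

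We turn to the game with $N\ge2$ players. A configuration $\xi\in\cS^N$ has the empirical distribution $\mu(\xi)=\frac1N\sum_ne_{\xi_n}$, and $\cP_N$ is the set of these distributions. For $\mu\in\cP_N$ and $i\ne j$ we put
\[
\mu^{ij}=\begin{cases}\mu+(e_j-e_i)/N&\text{if }\mu_i>0,\\ \mu&\text{if }\mu_i=0,\end{cases}
\qquad D_{ij}f(\mu)=f(\mu^{ij})-f(\mu).
\]
A \emph{Markov strategy} of player $n$ is a measurable map $\pi^n:[0,\infty)\times\cP_N\to\cP(\cA)^\cS$. A profile of Markov strategies and an initial law define a Markov chain $X$ on $\cS^N$, whose generator we call $\cL_t$. With $\mu_t=\mu^N_t=\mu(X_t)$, player $n$ jumps from $i$ to $j$ at rate $Q_{ij}^{\pi^n(t,\mu_t)}(\mu_t)$, and his payoff is
\[
J^n=\E\int_0^\infty e^{-\beta t}\,r^{\pi^n(t,\mu_t)}_{X^n_t}(\mu_t)\dd t .
\]
The average payoff is denoted by $\bar J^N$. A profile is \emph{symmetric} if all $\pi^n$ coincide and \emph{stationary} if no $\pi^n$ depends on $t$.

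\begin{definition}
A profile of Markov strategies is an \emph{$\epsilon$-equilibrium} for a given initial law if no player gains more than $\epsilon$ by switching to any measurable function of $(t,X_t)$. A \emph{Markov perfect equilibrium} is a stationary profile that is a $0$-equilibrium for every initial law.
\end{definition}

\begin{remark}
Against a symmetric profile some Markov strategy is a best response (see Section \ref{sec:control}). For symmetric profiles the definition therefore agrees with that of \citet{DGG}. Symmetric Markov perfect equilibria exist by Kakutani's theorem, as in \citet{Fin}.
\end{remark}

By a \emph{limit} of a sequence of profiles we mean a limit in law of the processes $\mu^N$ along a subsequence $N\to\infty$. By \emph{approximate equilibria} we mean $\epsilon_N$-equilibria with $\epsilon_N\to0$. To describe limits we also record the actions, by setting
\[
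Z^N_{ia}(t)=\int_0^t\frac1N\sum_n1_{\{X^n_s=i\}}\pi^n_{ia}(s,\mu_s)\dd s .
\]
Given a limit $(m,Z)$ of $(\mu^N,Z^N)$, we call a strategy $\sigma$ \emph{elementary} if there are times $0=t_0<\dots<t_{L+1}=\infty$ such that on each $[t_l,t_{l+1})$ it equals a continuous function of $(m(0),Z|_{[0,t_l]})$. Applying the same functions to $(\mu^N_0,Z^N)$ yields a strategy $\sigma^N$ of an outside player who faces $\mu^N$. We call his distribution $x^N$.

\begin{lemma}\label{lem:limit}
For any sequence of profiles, $(\mu^N,Z^N)$ is tight and its limits are continuous. Let $(m,Z)$ be a limit, with the filtration generated by $m(0)$ and $Z$. Then $m$ is adapted, and along the corresponding subsequence the following holds.
\begin{itemize}
\item[(i)] There is a strategy $\pi$ satisfying \eqref{eq:forward} such that $\bar J^N\to V(\pi,m)$.
\item[(ii)] For elementary $\sigma$ we have $(\mu^N,x^N)\to(m,x^\sigma)$ in law and $V(\sigma^N,\mu^N)\to V(\sigma,m)$.
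\item[(iii)] If $\limsup_N(V(\sigma^N,\mu^N)-\bar J^N)\le0$ for all elementary $\sigma$, then $m$ is a weak mean field equilibrium.
\end{itemize}
\end{lemma}

The proof is a standard compactness argument and is given in the appendix.

\section{The Individual Control Problem}
\label{sec:control}

By Lemma \ref{lem:limit} we have to compare a real player with an outside player. Suppose first that the profile is symmetric with common strategy $\pi$, and abbreviate $Q^\pi=Q^{\pi(t,\mu)}(\mu)$. On functions of the empirical distribution the generator is $\cL_tf=\sum_{k\ne l}N\mu_kQ^\pi_{kl}D_{kl}f$. A deviating player controls the pair consisting of his own state $i$ and $\mu$. His Bellman equation for $W_i(t,\mu)$ reads
\begin{equation}\label{eq:bellman}
\begin{split}
\beta W_i={}&(\partial_t+\cL_t)W_i-\sum_{j\ne i}Q^\pi_{ij}D_{ij}W_i\\
&+\max_a\Big\{r_{ia}(\mu)+\sum_{j\ne i}Q_{ija}(\mu)\big(W_j(t,\mu^{ij})-W_i(t,\mu)\big)\Big\}.
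\end{split}
\end{equation}
The subtracted sum removes his own contribution to $\cL_t$. Pairs with $\mu_i=0$ never occur in the game, but by our convention for $\mu^{ij}$ equation \eqref{eq:bellman} is the Bellman equation of a Markov decision process on all of $\cS\times\cP_N$.

Uniformization at rate $(N+1)\Lambda$ turns \eqref{eq:bellman} into the fixed point equation of a contraction. Hence there is a unique bounded solution that is Lipschitz in $t$, with \eqref{eq:bellman} holding for almost all $t$. By Dynkin's formula it is the value function, and a measurable choice of maximizers is a best response. In particular $|W_i|\le\bar r/\beta$, and \eqref{eq:bellman} gives
\begin{equation}\label{eq:B}
|W_i|\le B\quad\text{and}\quad|(\partial_t+\cL_t)W_i|\le B,\qquad B=\bar r\big(2+(1+4\Lambda)/\beta\big).
\end{equation}

\begin{lemma}\label{lem:outside}
Consider a symmetric $\epsilon$-equilibrium, and let $\sigma$ be a strategy of an outside player that is adapted to $X$. Then
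\[
V(\sigma,\mu)\le\bar J^N+\epsilon+\sum_{i\ne j}\E\int_0^\infty e^{-\beta t}x^\sigma_i(t)\,q_{ij}(\mu_t)\big(|D_{ij}W_i|+|D_{ij}W_j|\big)(t,\mu_t)\dd t .
\]
\end{lemma}

\begin{proof}
Since $W_j(t,\mu^{ij})=W_j+D_{ij}W_j$, equation \eqref{eq:bellman} implies for every action $a$ that
\[
(\partial_t+\cL_t-\beta)W_i+\sum_jQ_{ija}W_j+r_{ia}\le\sum_{j\ne i}q_{ij}\big(|D_{ij}W_i|+|D_{ij}W_j|\big).
\]
We apply Dynkin's formula and the product rule to $e^{-\beta t}x^\sigma(t)\cdot W(t,\mu_t)$, where $\mu$ is the equilibrium process. This gives the claim with $\E[\mu_0\cdot W(0,\mu_0)]$ in place of $\bar J^N+\epsilon$. That expectation is the average over $n$ of the best response payoffs $\E W_{X^n_0}(0,\mu_0)$, and these are at most $J^n+\epsilon$.
\end{proof}

It remains to show that the differences $D_{ij}W$ are small along the equilibrium path. The only information about $W$ that we use is \eqref{eq:B}, through the following lemma. It holds for every profile.

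\begin{lemma}\label{lem:mart}
Let $f:[0,\infty)\times\cS^N\to\mathbb R$ be Lipschitz in $t$, with $|f|\le B$ and $|(\partial_t+\cL_t)f|\le B$ almost everywhere. Then for $T>0$ and $0<h\le1$
\[
\int_0^T\E\,|f(t+h,X_{t+h})-f(t,X_t)|^2\dd t\le4B^2(T+3)^2\,h .
\]
\end{lemma}

\begin{proof}
The process $M_t=f(t,X_t)-f(0,X_0)-\int_0^t(\partial_s+\cL_s)f(s,X_s)\dd s$ is a martingale with $|M_t|\le B(2+t)$. Hence
\[
\int_0^T\E(M_{t+h}-M_t)^2\dd t=\int_0^T(\E M_{t+h}^2-\E M_t^2)\dd t\le\int_T^{T+h}\E M_t^2\dd t\le B^2(T+3)^2h .
\]
The increment of $f$ differs from that of $M$ by at most $Bh$.
\end{proof}

\section{Convergence}
\label{sec:conv}

\subsection{The Accessibility Criterion}

For a generator $Q$, a state $j$ is \emph{accessible} from $i$ if $j=i$ or a path of transitions with positive rates leads from $i$ to $j$. A set $\cT\subseteq\cS$ is \emph{closed} if $Q_{ij}=0$ for all $i\in\cT$ and $j\notin\cT$. The closed sets and the accessibility relation determine each other.

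\begin{definition}
The \emph{accessibility criterion} holds at $m\in\cP(\cS)$ if all generators $Q^d(m)$, $d\in D^s$, have the same accessibility relation, or equivalently the same closed sets.
\end{definition}

The criterion holds if all $Q^d(m)$ are irreducible. It also holds if the actions change only the size of the positive rates. Since actions can be chosen state by state, it is equivalent to the following condition on cuts:
\begin{equation}\label{eq:cut}
\parbox{0.8\textwidth}{If some action in some state of $\cT$ leads out of $\cT$ with positive rate, then $\cT$ contains a state in which every action does so.}
\end{equation}

We need a measure of how unavoidable a passage from $i$ to $j\ne i$ is. We set
\[
\gamma_{ij}(m)=\max\ \min_{1\le l\le L}\Big(m_{k_l}\min_{a}\sum_{l'<l}Q_{k_lk_{l'}a}(m)\Big),
\]
where the maximum is taken over all sequences of distinct states $j=k_0,k_1,\dots,k_L=i$. The function $\gamma_{ij}$ is continuous.

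\begin{lemma}\label{lem:support}
Let the path $m$ solve \eqref{eq:forward} for some measurable $\pi$, and suppose that the criterion holds at $m(t)$ for all $t>0$. Let $\cT(t)$ be the support of $m(t)$. Then for all $t>0$:
\begin{itemize}
\item[(i)] $\cT(t)$ is closed for all $Q^d(m(t))$.
\item[(ii)] For every $\sigma$ the support of $x^\sigma(t)$ is contained in $\cT(t)$.
\item[(iii)] If $i\in\cT(t)$ and $j\ne i$ is accessible from $i$ at $m(t)$, then $\gamma_{ij}(m(t))>0$.
\end{itemize}
Statement (iii) holds more generally at every distribution that satisfies the criterion and has closed support.
\end{lemma}

\begin{proof}
Since $\dot m_k\ge-\Lambda m_k$, the set $\cT(t)$ increases with $t$.

(i) Suppose that $\cT=\cT(t)$ is not closed. By \eqref{eq:cut} there is a state $k\in\cT$ with $m_k(s)\min_a\sum_{j\notin\cT}Q_{kja}(m(s))>0$ at $s=t$, and by continuity for all $s$ near $t$. The mass outside $\cT$ vanishes on $[0,t]$, but by \eqref{eq:forward} its derivative is positive almost everywhere shortly before $t$. This is a contradiction.

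(ii) There are finitely many times $0=s_0<s_1<\dots$ between which, and after the last of which, $\cT(\cdot)$ is constant. On each of these intervals no mass of $x^\sigma$ leaves $\cT(\cdot)$, by (i). The claim follows by induction, starting from $x^\sigma(0)=m(0)$.

(iii) Let $\cT$ be the closed support. Start with $k_0=j$, and as long as possible append a new state of $\cT$ in which every action leads with positive rate to the states already listed. Each unlisted state of $\cT$ then has an action that does not lead to a listed state. So the unlisted states of $\cT$ form a closed set for some $d$, and hence for all $d$. This set does not contain $j$, so it does not contain $i$. The list up to $i$ shows that $\gamma_{ij}>0$.
\end{proof}

The next lemma says that the population cannot help imitating a jump from $i$ to $j$, even if no player can make this jump directly under the profile in use.

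\begin{lemma}\label{lem:detour}
For every $\gamma\in(0,1]$ there is an $N_0$ such that the following holds for all $N\ge N_0$, all profiles, all $t\ge0$ and all $\delta\in(0,1]$. If $X_t=\xi$ and $\mu=\mu(\xi)$ satisfies $\gamma_{ij}(\mu)\ge2\gamma$, then with probability at least
\[
p(\gamma,\delta)=e^{-\Lambda}(\gamma\delta/S)^{S-1}
\]
there are fewer than $S$ jumps in $(t,t+\delta/N]$ and $\mu_{t+\delta/N}=\mu^{ij}$.
\end{lemma}

\begin{proof}
Let $k_0,\dots,k_L$ attain the maximum in $\gamma_{ij}(\mu)$. Then $\mu_i>0$, so the points $\nu_l=\mu+(e_{k_l}-e_i)/N$ lie in $\cP_N$. We have $\nu_L=\mu$ and $\nu_0=\mu^{ij}$. Suppose that the empirical distribution is $\nu_l$ with $l\ge1$. For $N$ large, uniform continuity shows that jumps from $k_l$ to $\{k_0,\dots,k_{l-1}\}$ occur at a total rate of at least $N\gamma$, whatever actions are used. Every such jump leads to some $\nu_{l'}$ with $l'<l$. The total rate of all jumps is at most $N\Lambda$.

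We divide the time interval into $L$ equal parts. If a part begins at $\nu_l$ with $l\ge1$, then with conditional probability at least $e^{-\Lambda\delta/L}\gamma\delta/L$ it contains exactly one jump and this jump lowers the index. If it begins at $\nu_0$, then with conditional probability at least $e^{-\Lambda\delta/L}$ it contains no jump. If this happens in all $L\le S-1$ parts, we end at $\nu_0$.
\end{proof}

\subsection{Limits of Symmetric Equilibria are Weak Mean Field Equilibria}

We can now state the main convergence result.

\begin{theorem}\label{thm:sym}
Let $m$ be a limit of symmetric approximate equilibria, and suppose that almost surely the accessibility criterion holds at $m(t)$ for all $t>0$. Then $m$ is a weak mean field equilibrium. This applies in particular if the criterion holds on all of $\cP(\cS)$, or if it holds at all distributions with full support and $m(0)$ has full support almost surely.
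\end{theorem}

The proof relies on the following gradient estimate.

\begin{lemma}\label{lem:gradient}
Let $f(t,\mu)$, regarded as a function on $[0,\infty)\times\cS^N$, satisfy the assumptions of Lemma \ref{lem:mart}. Then for $\gamma\in(0,1]$ and $N\ge N_0$
\[
\E\int_0^T1_{\{\gamma_{ij}(\mu_t)\ge2\gamma\}}|D_{ij}f(t,\mu_t)|\dd t\le CN^{-1/S},
\]
where $C$ depends only on $B$, $T$, $\gamma$, $\Lambda$ and $S$.
\end{lemma}

\begin{proof}
Put $g(t,\mu)=1_{\{\gamma_{ij}(\mu)\ge2\gamma\}}|D_{ij}f(t,\mu)|$, $\delta=N^{-1/S}$, $h=\delta/N$ and $p=p(\gamma,\delta)$. Let $X_t=\xi$, where $\mu=\mu(\xi)$ satisfies $\gamma_{ij}(\mu)\ge2\gamma$. Then $\mu_{t+h}=\mu^{ij}$ with probability at least $p$ by Lemma \ref{lem:detour}, and $\mu_{t+h}=\mu$ with probability at least $e^{-\Lambda}\ge p$. Therefore
\begin{align*}
&\E\big[|f(t+h,\mu_{t+h})-f(t,\mu)|^2\mid X_t=\xi\big]\\
&\qquad\ge p\,|f(t+h,\mu^{ij})-f(t,\mu)|^2+p\,|f(t+h,\mu)-f(t,\mu)|^2\ge\frac p2\,g(t+h,\mu)^2 .
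\end{align*}
Lemma \ref{lem:mart} now gives
\[
\int_0^T\E\,g(t+h,\mu_t)^2\dd t\le C\delta^{2-S}/N=CN^{-2/S}.
\]
Finally, $g\le2B$, and $\mu_{t+h}\ne\mu_t$ has probability at most $\Lambda\delta$. By the Cauchy--Schwarz inequality
\[
\int_0^T\E\,g(t,\mu_t)\dd t\le2Bh+2BT\Lambda\delta+\int_0^T\E\,g(t+h,\mu_t)\dd t\le CN^{-1/S}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
We pass to a subsequence along which $(\mu^N,Z^N)$ converges, and fix an elementary $\sigma$. By Lemma \ref{lem:limit}(iii) it suffices to show that the integrals in Lemma \ref{lem:outside} tend to zero for $\sigma^N$. The integrands are bounded by a constant times $e^{-\beta t}$, so we may restrict them to an interval $[0,T]$.

Fix $i\ne j$ and $\gamma\in(0,1]$. By \eqref{eq:B} and Lemma \ref{lem:gradient}, the times with $\gamma_{ij}(\mu^N_t)\ge2\gamma$ contribute $O(N^{-1/S})$. The function $(\mu,x)\mapsto x_iq_{ij}(\mu)1_{\{\gamma_{ij}(\mu)\le2\gamma\}}$ is bounded and upper semicontinuous. By Lemma \ref{lem:limit}(ii), the upper limit of the remaining contribution is thus at most
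\[
4B\,\E\int_0^Tx^\sigma_i(t)\,q_{ij}(m(t))\,1_{\{\gamma_{ij}(m(t))\le2\gamma\}}\dd t .
\]
By Lemma \ref{lem:support}, $x^\sigma_i(t)q_{ij}(m(t))>0$ implies $\gamma_{ij}(m(t))>0$ for $t>0$. So this bound tends to zero as $\gamma\to0$. The last assertion of the theorem holds because the support of $m(t)$ increases with $t$.
\end{proof}

For monotone games we obtain convergence to an ordinary mean field equilibrium, by the uniqueness argument of \citet{LL}.

\begin{corollary}
Suppose that the rates do not depend on $m$ and satisfy the criterion. Let $r_{ia}(m)=c_{ia}+f_i(m)$, where $(m-m')\cdot(f(m)-f(m'))<0$ for $m\ne m'$. If $\mu^N_0\to m_0\in\cP(\cS)$ in probability, then for all symmetric approximate equilibria $\mu^N$ converges in probability to the unique equilibrium flow starting at $m_0$.
\end{corollary}

\begin{proof}
Let $(\bar m,\bar\pi)$ be a mean field equilibrium starting at $m_0$ \citep[Theorem 1]{DGG}, and let $(m,\pi)$ be a weak one. Since the rates are constant, $x^{\bar\pi}=\bar m$ and $x^\pi=m$ whichever flow the outside player faces. Adding $V(\pi,m)\ge V(\bar\pi,m)$ and $V(\bar\pi,\bar m)\ge V(\pi,\bar m)$ gives $\E\int_0^\infty e^{-\beta t}(m-\bar m)\cdot(f(m)-f(\bar m))\dd t\ge0$. Hence $m=\bar m$, and the claim follows from tightness and Theorem \ref{thm:sym}.
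\end{proof}

\subsection{Strategies that Differ between Players}

Without symmetry the detour of Lemma \ref{lem:detour} produces the right empirical distribution but the wrong configuration. The misplaced players will later displace the empirical distribution again. This requires further detours, which misplace further players. For stationary strategies we can sum up these corrections.

\begin{theorem}\label{thm:asym}
Suppose that $Q^d(m)$ is irreducible for all $d\in D^s$ and all $m\in\cP(\cS)$. Then every limit of stationary, not necessarily symmetric, approximate equilibria is a weak mean field equilibrium.
\end{theorem}

\begin{proof}
We work along a subsequence on which $(\mu^N,Z^N)$ converges. Fix $T>0$, choose an arbitrary player for each $N$, and give him the label $1$.

We separate the configuration from the distribution that the players see. On $\cS^N\times\cP_N$ consider the dynamics in which all rates, rewards and strategies are evaluated at the second component $\mu$, and a jump of a player from $k$ to $l$ replaces $\mu$ by $\mu^{kl}$. Started at $(\xi,\mu(\xi))$, this is the $N$-player game. Let $W(t,\xi,\mu)$ be the optimal payoff of player $1$ over $[t,T]$, discounted to time $t$. Let $Y(t,i,\xi)$ be the corresponding optimal payoff of an outside player in state $i$ who observes $X$, given $X_t=\xi$.

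Both functions are bounded by $\bar r/\beta$, and we set them to zero for $t\ge T$. By stationarity a change of $t$ only changes the length of the horizon, so both are Lipschitz in $t$ with constant $\bar r$. We write $\zeta\sim_K\xi$ if two configurations differ in at most $K$ of the coordinates $2,\dots,N$, and define
\begin{align*}
\Phi_K(t,\xi)&=\max_{\zeta\sim_K\xi}|W(t,\zeta,\mu(\xi))-Y(t,\zeta_1,\xi)|,\\
\Psi_K(t,\xi)&=\max_{\zeta\sim_K\xi}\ \max_{k\ne l}|W(t,\zeta,\mu(\xi)^{kl})-W(t,\zeta,\mu(\xi))|.
\end{align*}

\emph{Step 1: $\Psi_K$ controls $\Phi_K$.} Let $I$ be a set of $K+1$ players that contains $1$. Add to the equilibrium process a copy of each player in $I$. The copies start in arbitrary states $\zeta_I$ and face $\mu(X_t)$ without influencing it. The copy of player $1$ maximizes his reward over $[t,T]$, and the other copies use the strategies of their originals. The value of this control problem is $Y(t,\zeta_1,\xi)$.

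The function $(t,\zeta_I,\xi)\mapsto W(t,(\zeta_I,\xi_{-I}),\mu(\xi))$ satisfies the Bellman equation of this problem up to an error of at most $2(K+1)\Lambda\Psi_K(t,\xi)$. To see this, compare with the Bellman equation of $W$. Jumps of players outside $I$ enter both equations in the same way. A jump of a coordinate of $\zeta_I$ shifts $\mu$ in the equation of $W$, but not in the new one. A jump of a coordinate of $\xi_I$ is absent from the equation of $W$, and only shifts $\mu$ in the new one. Each of the last two kinds of jumps has total rate at most $(K+1)\Lambda$.

The error bound depends only on the uncontrolled component $\xi$. Dynkin's formula, followed by maximization over $I$ and $\zeta_I$, therefore gives
\begin{equation}\label{eq:h1}
\Phi_K(t,\xi)\le2(K+1)\Lambda\,\E\Big[\int_t^T\Psi_K(s,X_s)\dd s\ \Big|\ X_t=\xi\Big].
\end{equation}

\emph{Step 2: $\Phi_{K+S}$ controls $\Psi_K$.} Fix $t_0\in(0,T)$. The set of all paths that solve \eqref{eq:forward} for some $\pi$ is invariant under time shifts. It is compact, by the Arzel\`a--Ascoli theorem and weak compactness of the functions $m_i\pi_{ia}$. By Lemma \ref{lem:support}(i) and irreducibility, each of these paths has full support at time $t_0$. So there is a $c>0$ such that all of them satisfy $\min_im_i(s)\ge2c$ for $s\ge t_0$. For such $s$ it follows that $\mu^N_s$ lies in $G=\{m:\min_im_i\ge c\}$ with probability tending to one. By the last statement of Lemma \ref{lem:support} and compactness, there is a $\gamma\in(0,1]$ with $\gamma_{kl}\ge2\gamma$ on $G$ for all $k\ne l$.

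Let $\mu(\xi)\in G$ and $\zeta\sim_K\xi$. Suppose that $\xi'$ arises from $\xi$ by fewer than $S$ jumps and that $\mu(\xi')=\mu(\xi)^{kl}$. Then $\zeta\sim_{K+S}\xi'$, so
\[
|W(s,\zeta,\mu(\xi)^{kl})-W(s,\zeta,\mu(\xi))|\le\Phi_{K+S}(s,\xi')+\sum_i|Y(s,i,\xi')-Y(s,i,\xi)|+\Phi_K(s,\xi).
\]
Let $h=1/N$ and $p=p(\gamma,1)$. By Lemma \ref{lem:detour}, given $X_s=\xi$, the configuration $X_{s+h}$ is such a $\xi'$ with probability at least $p$. Hence $\Psi_K(s,\xi)$ is at most
\[
\Phi_K(s,\xi)+\frac1p\,\E\Big[\Phi_{K+S}(s,X_{s+h})+\sum_i|Y(s,i,X_{s+h})-Y(s,i,\xi)|\ \Big|\ X_s=\xi\Big].
\]
Wherever $X_{s+h}$ appears, we may replace the time argument $s$ by $s+h$ at a cost of $O(h)$. By its Bellman equation, $Y(\cdot,i,\cdot)$ satisfies the assumptions of Lemma \ref{lem:mart}. So after taking expectations and integrating over $s$, the terms containing $Y$ are $O(N^{-1/2})$. We put $\varphi_K(t)=\limsup_N\E\,\Phi_K(t,X_t)$. Since $\Phi_K\le\Phi_{K+S}\le2\bar r/\beta$, Fatou's lemma yields
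\begin{equation}\label{eq:h2}
\limsup_N\E\int_t^T\Psi_K(s,X_s)\dd s\le\Big(1+\frac1p\Big)\int_t^T\varphi_{K+S}(s)\dd s,\qquad t\in[t_0,T].
\end{equation}

\emph{Step 3: Solving the hierarchy.} By \eqref{eq:h1} and \eqref{eq:h2} we have $\varphi_K(t)\le C(K+1)\int_t^T\varphi_{K+S}(s)\dd s$ on $[t_0,T]$, where $C=2\Lambda(1+1/p)$. Suppose that all $\varphi_K$ vanish on $[t^*,T]$, as they do for $t^*=T$. Iterating $n$ times gives for $t\in[t_0,t^*]$
\[
\varphi_K(t)\le\frac{2\bar r}\beta\,\frac{C^n(t^*-t)^n}{n!}\prod_{l=0}^{n-1}(K+1+lS).
\]
This tends to zero as $n\to\infty$ if $CS(t^*-t)<1$. After finitely many such steps, all $\varphi_K$ vanish on $[t_0,T]$. Now \eqref{eq:h1} and \eqref{eq:h2} give $\varphi_0(0)\le4\Lambda\bar rt_0/\beta$. As $t_0$ was arbitrary, $\varphi_0(0)=0$.

\emph{Step 4: Conclusion.} The equilibrium property gives $\E W(0,X_0,\mu_0)\le J^1+\epsilon_N+\bar re^{-\beta T}/\beta$. The player with label $1$ was chosen arbitrarily for each $N$, so Step 3 shows that
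\[
\E Y(0,X^n_0,X_0)\le J^n+\bar re^{-\beta T}/\beta+o(1)
\]
uniformly in $n$. The average over $n$ of the left-hand side is the best payoff over $[0,T]$ of an outside player with initial distribution $\mu_0$. Thus $V(\sigma^N,\mu^N)\le\bar J^N+2\bar re^{-\beta T}/\beta+o(1)$ for every elementary $\sigma$. We let $N\to\infty$, then $T\to\infty$, and apply Lemma \ref{lem:limit}(iii).
\end{proof}

\section{Necessity}
\label{sec:nec}

We say that the rates have a \emph{constant sign pattern} if each $Q_{ija}$ with $i\ne j$ is either zero on all of $\cP(\cS)$ or positive on all of $\cP(\cS)$. The criterion then holds either everywhere or nowhere. We show that any violation of it can be exploited, with the given rates and the given discount rate.

\begin{theorem}\label{thm:nec}
Suppose that the rates have a constant sign pattern and violate the accessibility criterion. Then there are continuous rewards, a set $\cT\subset\cS$ and a state $i_0\in\cT$ with the following properties.
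\begin{itemize}
\item[(i)] For every $N\ge2$ there is a symmetric Markov perfect equilibrium under which nobody leaves $\cT$ if all players start in $i_0$.
\item[(ii)] Every weak mean field equilibrium with $m(0)=e_{i_0}$ almost surely has positive mass outside $\cT$ at all times $t>0$.
\end{itemize}
\end{theorem}

\begin{proof}
There are a strategy $d\in D^s$, a set $\cT$ that is closed for $Q^d$, a state $i_0\in\cT$ and an action $b$ that leads from $i_0$ out of $\cT$. Let $d'$ agree with $d$ except that $d'(i_0)=b$. Let $\cU$ be the set of states in $\cT$ from which $i_0$ is accessible under $d$. We write $y(m)$ for the mass outside $\cT$ and $u(m)$ for the mass in $\cU$. All positive rates are bounded below by some $q_0\in(0,1]$.

The profile prescribes $d$ if $y(\mu)=0$ and $d'$ if $y(\mu)>0$. The rewards are $r_{ia}=-y-c_{ia}$ with
\[
c_{ia}(m)=\begin{cases}0&\text{if }a=d'(i),\\ \eta\,u(m)+\psi(y(m))&\text{if }i=i_0\text{ and }a=d(i_0),\\ 1+2\Lambda/\beta&\text{otherwise.}\end{cases}
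\]
The constant $\eta\in(0,1]$ and the continuous non-decreasing function $\psi$ with $\psi(0)=0$ are chosen below. For $\mu_i>0$ let $w_i(\mu)$ be the payoff of a player in state $i$ when everybody follows the profile. The cost $\psi$ is never paid under the profile, so $w$ does not depend on $\psi$.

\emph{Step 1: Lower bounds.} The set $\cT\setminus\cU$ is closed under both $d$ and $d'$, so $u+y$ never increases. If $y=0$ initially, then $y$ remains zero. Hence
\begin{equation}\label{eq:lower}
-(u+y)(\mu)/\beta\le w_i(\mu)\le0,\qquad\text{and}\quad w_i(\mu)\ge-\eta\,u(\mu)/\beta\ \text{ if }y(\mu)=0 .
\end{equation}

\emph{Step 2: The threat.} There is a $\kappa>0$, independent of $N$ and $\eta$, such that
\begin{equation}\label{eq:threat}
w_i(\mu)\le-\kappa\,(u+y)(\mu)\qquad\text{if }y(\mu)>0 .
\end{equation}
Indeed, fix a player $n_0$ outside $\cT$. As long as he does not jump, everybody uses $d'$. A player $n$ in $\cU$ can then leave $\cT$ along a path of at most $S$ transitions, each of rate at least $q_0$. With probability at least $p_0=e^{-4\Lambda}(q_0/S)^S$, player $n_0$ does not jump during $[0,2]$, while $n$ follows this path by time $1$ and then rests until time $2$. A player who starts outside $\cT$ rests until time $2$ with probability at least $p_0$. Thus $\E y(\mu_t)\ge p_0(u+y)(\mu)$ for $t\in[1,2]$, and \eqref{eq:threat} holds with $\kappa=p_0e^{-2\beta}$. We now fix $\eta\le q_0\kappa/(1+2\Lambda/\beta)$.

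\emph{Step 3: A single jump is negligible during the punishment.} We claim that
\[
\omega_N=\max\big\{|w_j(\mu^{i_0j})-w_{i_0}(\mu)|:\ j\ne i_0,\ \mu\in\cP_N,\ \mu_{i_0}>0,\ y(\mu)>0\big\}
\]
tends to zero. For $m\in\cP(\cS)$ let $m(\cdot)$ solve \eqref{eq:forward} with $\pi=d'$ and $m(0)=m$, and put $G(m)=-\int_0^\infty e^{-\beta t}y(m(t))\dd t$. Since $y(\mu^{i_0j})\ge y(\mu)$ and $\cP(\cS)$ is compact, it suffices to prove that $w_i(\nu^N)\to G(m)$ whenever $\nu^N\in\cP_N$, $\nu^N\to m$, $\nu^N_i>0$ and $y(\nu^N)>0$.

If $(u+y)(m)=0$, then $G(m)=0$ and we use \eqref{eq:lower}. Otherwise $y(m(t))>0$ for all $t>0$. Until $y$ first hits zero, the reward is $-y$ and the population behaves as if $d'$ were always used. The latter process converges to $m(\cdot)$ locally uniformly in probability \citep{Kur}. Let $0<s<T$. The probability of hitting zero before time $s$ is at most $\Lambda s$, because player $n_0$ has to jump. The probability of hitting zero in $[s,T]$ tends to zero. Since $s$ and $T$ are arbitrary, the claim follows.

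We let $\psi$ interpolate the values $\psi(1/N)=2\Lambda\sup_{N'\ge N}\omega_{N'}$ linearly, with $\psi(0)=0$ and $\psi$ constant on $[1/2,1]$. It is continuous because $\omega_N\to0$.

\emph{Step 4: Proof of (i).} By \eqref{eq:bellman} it suffices to check that the prescribed action maximizes
\[
-c_{ia}(\mu)+\sum_{j\ne i}Q_{ija}(\mu)\big(w_j(\mu^{ij})-w_i(\mu)\big)
\]
whenever $\mu_i>0$. By \eqref{eq:lower} the sum has modulus at most $\Lambda/\beta$, and the prescribed action costs at most $1$. So no action of cost $1+2\Lambda/\beta$ is better. It remains to compare $b$ and $d(i_0)$ in state $i_0$.

If $y(\mu)>0$, the two sums differ by at most $2\Lambda\omega_N\le\psi(y(\mu))$, so $b$ is optimal. Now let $y(\mu)=0$ and write $u=u(\mu)$. For $j\in\cT$ the difference $w_j(\mu^{i_0j})-w_{i_0}(\mu)$ has modulus at most $\eta u/\beta$, by \eqref{eq:lower}. For $j\notin\cT$ it is at most $-\kappa u+\eta u/\beta$, by \eqref{eq:threat}. So the advantage of $b$ over $d(i_0)$ is at most $\eta u+2\Lambda\eta u/\beta-q_0\kappa u\le0$.

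\emph{Step 5: Proof of (ii).} An outside player cannot influence the term $-y$, and by using $d'$ he avoids all other costs. So the strategy of a weak equilibrium incurs no cost $c$. Since $u(m(t))\ge m_{i_0}(t)\ge e^{-\Lambda t}$, it uses $b$ in $i_0$ at almost all times. Hence $\frac{\mathrm d}{\mathrm dt}y(m(t))\ge q_0e^{-\Lambda t}-\Lambda y(m(t))$, which gives $y(m(t))>0$ for $t>0$.
\end{proof}

Theorems \ref{thm:sym} and \ref{thm:nec} together give the announced characterization.

\begin{corollary}
For rates with a constant sign pattern the following are equivalent.
\begin{itemize}
\item[(i)] The accessibility criterion holds.
\item[(ii)] For all continuous rewards and all initial laws, every limit of symmetric approximate equilibria is a weak mean field equilibrium.
\item[(iii)] For all continuous rewards and all initial laws, every limit of symmetric Markov perfect equilibria is a weak mean field equilibrium.
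\end{itemize}
If suitable actions lead from every state to every other, then these statements hold if and only if $Q^d$ is irreducible for all $d\in D^s$.
\end{corollary}

For the last assertion, note that under the criterion a set that is closed for one $Q^d$ cannot be left by any action.

\section{Stationary Equilibria}
\label{sec:stat}

We now relate the set $\mathcal E$ to the $N$-player games. Let $V^*(m)$ be the value vector of the Markov decision process in which the population is frozen at $m$, and let
\[
g_{ia}(m)=\beta V^*_i(m)-r_{ia}(m)-\sum_jQ_{ija}(m)V^*_j(m).
\]
These functions are continuous and satisfy $\min_ag_{ia}=0$. A decision rule is optimal given $m$ if and only if it uses only actions with $g_{ia}(m)=0$ \citep[Section 3]{Neu}.

\begin{lemma}\label{lem:const}
If a weak mean field equilibrium $m$ is almost surely constant in time, then $m(0)\in\mathcal E$ almost surely.
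\end{lemma}

\begin{proof}
Write $m=m(0)$. Differentiating $e^{-\beta t}x^\sigma(t)\cdot V^*(m)$ shows that
\[
V(\sigma,m)=\E[m\cdot V^*(m)]-\E\int_0^\infty e^{-\beta t}\sum_{i,a}x^\sigma_i(t)\sigma_{ia}(t)g_{ia}(m)\dd t .
\]
Since $m$ is known at time $0$, some strategy makes the last term vanish. Hence so does the equilibrium strategy $\pi$. Almost surely there is thus a time $t$ with $mQ^{\pi(t)}(m)=0$ and $m_i\pi_{ia}(t)g_{ia}(m)=0$ for all $i$ and $a$. In the states with $m_i=0$ we replace $\pi(t)$ by optimal actions. This yields a stationary mean field equilibrium.
\end{proof}

\begin{theorem}\label{thm:const}
Suppose that the accessibility criterion holds at $\bar m$. Then $\bar m\in\mathcal E$ if and only if the constant flow $\bar m$ is a limit of symmetric approximate equilibria.
\end{theorem}

\begin{proof}
If $\bar m$ is such a limit, we apply Theorem \ref{thm:sym} and Lemma \ref{lem:const}. The converse is the usual approximation argument \citep[cf.][Theorem 2]{DGG}. Let $(\bar m,\pi)$ be a stationary equilibrium, let $\mu^N_0\to\bar m$, and let everybody use $\pi$ regardless of $\mu$. Whatever one player does, the drift of $\mu^N$ is $\mu Q^\pi(\mu)+O(1/N)$. By the inequalities of Doob and Gronwall, $\E\sup_{t\le T}|\mu^N_t-\bar m|\to0$ for every $T$, uniformly over his deviations. Dynkin's formula for $V^*(\bar m)$ then shows that player $n$ earns at most $\E V^*_{X^n_0}(\bar m)+o(1)$, and that $\pi$ attains this bound up to $o(1)$.
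\end{proof}

For two states we need not assume that the population settles down.

\begin{theorem}\label{thm:two}
Let $S=2$ and suppose that the accessibility criterion holds on $\cP(\cS)$. For each $N$ let $\rho^N$ be an invariant law of the empirical distribution under a symmetric Markov perfect equilibrium. Then $\rho^N(O)\to1$ for every open set $O\supseteq\mathcal E$.
\end{theorem}

\begin{proof}
Let $\mu^N_0$ have law $\rho^N$. The share $y_t$ of players in state $2$ is a stationary birth and death chain, and is therefore reversible. Let $F$ be its drift. The martingale $M_t=y_t-y_0-\int_0^tF(y_s)\dd s$ satisfies $\E M_t^2\le\Lambda t/N$. By reversibility, $\hat M_t=y_0-y_t-\int_0^tF(y_s)\dd s$ has the same law as $M_t$. Since $y_t-y_0=(M_t-\hat M_t)/2$, we obtain $\E(y_t-y_0)^2\le\Lambda t/N$.

Every limit is thus constant in time. By Theorem \ref{thm:sym} and Lemma \ref{lem:const}, every limit point of $(\rho^N)$ gives mass one to $O$. The claim follows from the portmanteau theorem.
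\end{proof}

\section{Examples}
\label{sec:ex}

We return to the two examples of \citet[Section 6]{Neu}. Each is accompanied by a related model which shows that one of our assumptions is needed.

\subsection{A Consumer Choice Model}

In this model there are two providers. A consumer switches at rate $b$ under the action \emph{change} and at a small rate $\epsilon>0$ under the action \emph{stay}. All generators are irreducible, so Theorem \ref{thm:two} applies. In every symmetric Markov perfect equilibrium with many consumers, the market shares spend almost all of the time near the stationary equilibria computed by \citet{Neu}.

Without the small rate such a conclusion can fail, even if both states are heavily populated and the players keep moving. Let $\beta=1/2$. In state $1$ let \emph{change} have rate $b=1/8$ and \emph{stay} rate $0$. In state $2$ let both actions have rate $\lambda=1/32$. We write $y=m_2$. Everybody earns $-K(y-1/2)^+$, and \emph{stay} costs an additional $1$ in state $1$. An outside player always chooses \emph{change}, so the only stationary equilibrium distribution has $y=b/(b+\lambda)=4/5$. For $y\ge1/2$ put
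\[
G(y)=-K\int_0^\infty e^{-\beta t}\big(y(t)-\tfrac12\big)\dd t,\qquad\dot y=b(1-y)-\lambda y,\quad y(0)=y,
\]
and choose $K>0$ such that $\frac34bG(1/2)=-2$.

We claim that for large even $N$ it is a Markov perfect equilibrium to stay in state $1$ exactly when $y=1/2$. Let $G^N(y)$ be the expected discounted value of the common reward under this profile. The expected discounted individual costs lie in $[0,1/\beta]$. So the advantage of \emph{change} over \emph{stay} in state $1$ differs by at most $b/\beta=1/4$ from
\[
\Delta^N(y)=1+b\big(G^N(y+1/N)-G^N(y)\big).
\]
The level $1/2$ cannot be crossed from below. Hence $G^N=0$ on $[0,1/2]$, and $\Delta^N=1$ for $y<1/2$.

Now let $y_N=1/2+k_N/N\to y$ with $k_N\to k\in\{0,1,\dots,\infty\}$. For small $\theta>0$, the ratio of the downward to the upward rate on $(1/2,1/2+\theta)$ is $1/4+O(\theta)$, and the chain leaves this interval in expected time $O(\theta)$. By the gambler's ruin formula it does so at the lower end with probability $4^{-k}+O(\theta)+o(1)$. Otherwise it follows the differential equation, whose solutions stay above $1/2$. Letting $\theta\to0$ gives $G^N(y_N)\to(1-4^{-k})G(y)$, and thus $\Delta^N(y_N)\to1-2\cdot4^{-k}$. This limit is $-1$ for $k=0$ and at least $1/2$ otherwise, which proves the claim.

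By detailed balance, the invariant law of this equilibrium decays geometrically in the number of steps below $1/2$. So it concentrates at $y=1/2$, although the number of jumps per unit of time is of order $N$. If \emph{stay} is given any rate $\epsilon>0$, then by Theorem \ref{thm:two} the invariant laws of all symmetric Markov perfect equilibria concentrate at $y=4/5$.

\subsection{A Simplified Corruption Model}

The states are corrupt ($C$), honest ($H$) and reserved ($R$). Under both actions the transitions $C\to R$, $R\to H$ and $H\to C$ have rates at least $q_{\text{soc}}m_H$, $r$ and $q_{\text{inf}}m_C$, with positive constants $q_{\text{soc}}$, $r$ and $q_{\text{inf}}$. So all generators are irreducible at distributions with full support. By Theorem \ref{thm:sym}, every limit of symmetric approximate equilibria that starts with full support is a weak mean field equilibrium.

The transition $C\to H$ exists only under the action \emph{change}. If corrupt players are supposed to stay, then a deviation causes an event that has probability zero in equilibrium. Markov strategies cannot make use of this, because the jumps $C\to R$ and $R\to H$ of two other players have the same effect on the empirical distribution.

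\begin{remark}\label{rem:memory}
One bit of memory changes the conclusion. Consider the cycle $1\to2\to3\to1$ with unit rates, and an optional shortcut $1\to3$ with unit rate. Let $Q$ and $Q'$ be the generators without and with the shortcut; both are irreducible. Everybody earns $K((mQ')_3-\beta m_3)$, and declining the shortcut in state $1$ costs $1$. In every weak mean field equilibrium the shortcut is used.

In the $N$-player game let everybody decline it until $\mu$ jumps by $(e_3-e_1)/N$, and use it from then on. After this event the payoff is $-K\mu_3$, and using the shortcut is optimal if $N\ge K$. Before it the payoff is at least $-K\mu_3+Kh-1/\beta$, where $h=\min_i\int_0^\infty e^{-\beta t}(e^{tQ})_{i1}\dd t>0$. So declining is optimal if $Kh\ge1+1/\beta$. For such $K$ and $N\ge K$ we obtain exact equilibria in which the shortcut is never used.
\end{remark}

\appendix
\section{Appendix}

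\begin{proof}[Proof of Lemma \ref{lem:limit}]
We have
\[
\mu^N_t=\mu^N_0+\sum_{i,a}\int_0^tQ_{i\cdot a}(\mu^N_s)\dd Z^N_{ia}(s)+M^N_t,
\]
where $M^N$ is a martingale with $\E|M^N_t|^2\le2\Lambda t/N$. By Doob's inequality $M^N\to0$ locally uniformly in probability. The integrals and the processes $Z^N$ are uniformly Lipschitz. This gives tightness and continuity of the limits. By Skorokhod's theorem we may assume that $(\mu^N,Z^N)\to(m,Z)$ locally uniformly almost surely.

(i) Almost surely $\dot Z^N\to z=\dot Z$ weakly in $L^2([0,T])$ for every $T$. Hence $z\ge0$, $\sum_az_{ia}=m_i$ and $\dot m=\sum_{i,a}z_{ia}Q_{i\cdot a}(m)$ almost everywhere, and
\[
\bar J^N=\E\sum_{i,a}\int_0^\infty e^{-\beta t}r_{ia}(\mu^N_t)\dd Z^N_{ia}(t)\ \longrightarrow\ \E\sum_{i,a}\int_0^\infty e^{-\beta t}r_{ia}(m(t))z_{ia}(t)\dd t .
\]
For $t>0$ the value $m_i(t)$ is the left derivative of $\sum_aZ_{ia}$, so $m$ is adapted. We take $z$ to be the left derivative of $Z$. We put $\pi_{ia}=z_{ia}/m_i$ where this derivative exists and $m_i>0$, and let $\pi_i$ be uniform otherwise. Then $\pi$ is progressively measurable and \eqref{eq:forward} holds. Therefore $x^\pi=m$, and the limit above equals $V(\pi,m)$.

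(ii) Suppose that a sequence of flows converges locally uniformly and a sequence of strategies converges locally in $L^1$. By Gronwall's inequality the distributions of the outside player converge locally uniformly, and so the discounted reward integrals converge. For elementary $\sigma$ this applies almost surely to $(\mu^N,\sigma^N)$, and dominated convergence gives the claim.

(iii) By (i) and (ii), $V(\sigma,m)\le V(\pi,m)$ for all elementary $\sigma$. Every strategy is a limit of elementary strategies in $L^1(e^{-\beta t}\mathrm dt\otimes\mathbb P)$. To see this, first replace it on each interval of a fine and long finite grid by its average over the preceding interval, using a fixed decision rule on the first and the last interval. Then approximate these Borel functions of $(m(0),Z|_{[0,t_l]})$ by continuous ones, and project onto the convex set $\cP(\cA)^\cS$. Along a subsequence the stability property used in (ii) applies almost surely. Hence $V(\sigma,m)\le V(\pi,m)$ for all strategies.
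\end{proof}

\end{document}
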